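\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nF}{\|A\|_{\rm F}}
\newcommand{\cR}{\mathcal R}
\newcommand{\ws}{w_\star}

\title{Randomized double Kaczmarz with feedback for computing the smallest nonzero singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double Kaczmarz algorithm of Du and Sun converges at a rate set by the smallest nonzero singular value $\sigma$ of $A$. We show that feeding its output back as its input yields algorithms that compute $\sigma$. The feedback steps are exact line minimizations of a quadratic form in $A^\dag$, which can be tracked without solving any linear system. This gives a parameter-free iteration that produces nonincreasing upper bounds for $\sigma$. Once the bound is below the next singular value, it converges linearly, with an asymptotic rate that is tight up to a factor of two. With momentum and a random feedback gain, $\sigma$ is found to relative error $\epsilon$ from $O(\nF^2\sigma^{-2}\epsilon^{-1/2}\log(2\min\{m,n\}))$ sampled rows and columns, with constant probability. This holds for every nonzero $A\in\mathbb R^{m\times n}$, needs $O(m+n)$ storage, and uses no gap, no prior estimate of $\sigma$, and no full matrix-vector product.
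\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$ be a nonzero matrix of any shape and rank. We wish to compute its smallest nonzero singular value $\sigma$, and unit vectors with
\[
Av=\sigma u,\qquad A^\top u=\sigma v,
\]
from sampled rows and columns and with $O(m+n)$ storage. The number $\sigma$ determines the factor $\rho=1-\sigma^2/\nF^2$ in the convergence bounds for randomized Kaczmarz \cite{SV} and its extensions \cite{ZF,DS}. If $A$ has neither full row rank nor full column rank, then $\sigma^2$ is not the smallest eigenvalue of $A^\top A$ or of $AA^\top$, and minimizing a Rayleigh quotient only finds a null vector.

Our starting point is the randomized double Kaczmarz (RDK) algorithm of Du and Sun \cite{DS} for $A^\top Ax=A^\top b-c$. Unlike $b$, the input $c$ lies in the same space as the output $x$. So one can ask: \emph{what does RDK compute if $c$ is replaced, at every step, by a multiple of the current $x$?} With the right multiple it computes $\sigma$. We give a parameter-free algorithm of this kind (Theorem~\ref{local}) and a globally convergent one (Theorems~\ref{global} and~\ref{gap}). The latter has the two familiar bounds of the Lanczos method applied to $A^\dag$, with each application of $A^\dag$ charged only $O(1/(1-\rho))$ Kaczmarz steps. In particular, $1-\rho$ can be estimated within a constant factor for the cost of $O(\log(2\min\{m,n\}))$ digits of one Kaczmarz solve.

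The closest work on Kaczmarz methods is that of Steinerberger \cite{St}. For full column rank, he showed that the expected error decays most slowly along $v$, and he proposed running randomized Kaczmarz on $Ax=0$ to make $\|Ax\|/\|x\|$ small. That is our step with zero gain, for which $v$ is not a fixed point. Stochastic and coordinate eigensolvers based on shift-and-invert \cite{G+,W+} address extreme eigenvalues, so they give $\sigma$ only in the full rank case. The accelerated gap-free bound of \cite{G+} uses full passes over $A$ and has a cubed logarithm. The method of \cite{W+} takes an estimate of the gap as input. The estimator of \cite{ADT} uses full products, and the method of \cite{EPN} also factorizes a sketch with $n$ columns. For arbitrary rank one could use RDK as the inner solver of a Chebyshev iteration for $(A^\top A)^\dag$. The usual analysis of such nesting pays a second logarithm for the inner accuracy, and it needs an estimate of $\rho$, the unknown quantity, to stop the inner solves. Our global bound has neither drawback.

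Several ingredients are classical. Our upper bound is a harmonic Rayleigh quotient \cite{Be,Ho}, and coordinate relaxation of ordinary Rayleigh quotients goes back at least to \cite{Ru}. The momentum scheme is of the type in \cite{Ne,LS,LW}. Bounding a matrix product from below by subharmonicity in a parameter is an idea of Herman \cite{He}.

Section 2 recalls RDK and adds the feedback. Section 3 contains the algorithms and their analysis. Section 4 gives examples that test the sharpness of the bounds, and Section 5 concludes.

\emph{Notation and preliminaries}. We write $\|\cdot\|$ for the Euclidean norm, $A_{i,:}$ and $A_{:,j}$ for rows and columns, $\dag$ for the pseudoinverse, $*$ for the conjugate transpose, and $r$ for the rank of $A$. When $\sigma$ is simple and $r\ge2$, the next larger singular value is $\sigma'$. Let
\[
H=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad F=\|H\|_{\rm F}^2=2\nF^2,\qquad \cR=\ran(H),\qquad \ws=\frac1{\sqrt2}\begin{bmatrix}u\\v\end{bmatrix}.
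\]
Then $H\ws=\sigma\ws$ and $\|H^\dag\|=1/\sigma$. Let $h_i$ be the $i$th column of $H$. To \emph{sample} $i$ means to draw it with probability $\|h_i\|^2/F$, independently of everything else. As in \cite{DS}, such sampling is assumed to be available and $\nF$ is known. A \emph{step} reads one sampled row or column of $A$. The projector $P_i=h_ih_i^\top/\|h_i\|^2$ satisfies $\E P_i=H^2/F$. For $w\in\cR$ put
\[
R(w)=\frac{\|w\|^2}{w^\top H^\dag w}\quad\text{if }w^\top H^\dag w>0,\qquad R(w)=\infty\quad\text{otherwise}.
\]
We always have $R(w)\ge\sigma$. Arithmetic is exact throughout.

\section{Randomized double Kaczmarz with feedback}

RDK alternates the updates
\[
z\leftarrow z-\frac{A_{:,j}^\top z-c_j}{\|A_{:,j}\|^2}A_{:,j},\qquad
x\leftarrow x-\frac{A_{i,:}x-b_i+z_i}{\|A_{i,:}\|^2}A_{i,:}^\top ,
\]
with $i$ and $j$ drawn in proportion to the squared norms. Set $b=0$ and $c=-\mu^2x$, and replace $z$ by $-\mu z$. The updates become Kaczmarz steps for $A^\top z=\mu x$ and $Ax=\mu z$. We call $\mu$ the \emph{gain}, and we let a fair coin choose which update is made. In terms of $w=[z;x]$, we sample $i$ and add to $w$ the vector
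\begin{equation}\label{step}
d_i(w,\mu)=-\frac{h_i^\top w-\mu w_i}{\|h_i\|^2}\,h_i .
\end{equation}

\begin{lemma}\label{track}
For $w\in\cR$ and $\xi\in\mathbb R$,
\begin{gather}
h_i^\top H^\dag w=w_i,\qquad h_i^\top H^\dag h_i=0,\qquad d_i(w,\mu)=-P_i(I-\mu H^\dag)w,\label{id}\\
(w+\xi h_i)^\top H^\dag(w+\xi h_i)=w^\top H^\dag w+2\xi w_i.\label{upd}
\end{gather}
The step \eqref{step} minimizes $w^\top(I-\mu H^\dag)w$ along the line through $w$ with direction $h_i$.
\end{lemma}
\begin{proof}
The number $h_i^\top H^\dag w$ is the $i$th entry of $HH^\dag w=w$. Taking $w=h_i$ gives $H_{ii}=0$. The other two identities follow. Along the line, the quadratic form changes by $2\xi(h_i^\top w-\mu w_i)+\xi^2\|h_i\|^2$, and \eqref{step} minimizes this.
\end{proof}

Thus $R(w)$ is known exactly for every vector built by Kaczmarz steps, although $H^\dag$ is never applied.

\section{Algorithms and main results}

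\subsection{The self-tuned algorithm}

Algorithm 1 keeps $x$ and $z$ normalized, tracks $s=x^\top A^\dag z$, and uses the gain $1/s=R([z;x])$. Any entry $A_{ij}\ne0$ provides a start. Normalize $\operatorname{sign}(A_{ij})A_{i,:}^\top$ and $A_{:,j}$; then $s=|A_{ij}|/(\|A_{i,:}\|\|A_{:,j}\|)$ because $AA^\dag A=A$.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1:} RDK with self-tuned feedback\\
\midrule
Take unit vectors $x\in\ran(A^\top)$, $z\in\ran(A)$ with known $s=x^\top A^\dag z>0$\\
\textbf{for} $k=1,2,\ldots$ \textbf{do}\\
\quad Set $\mu=1/s$ and toss a fair coin\\
\quad Heads: draw $i$ with probability $\|A_{i,:}\|^2/\nF^2$, set $\xi=(\mu z_i-A_{i,:}x)/\|A_{i,:}\|^2$,\\
\qquad $\tilde x=x+\xi A_{i,:}^\top$,\quad $x=\tilde x/\|\tilde x\|$,\quad $s=(s+\xi z_i)/\|\tilde x\|$\\
\quad Tails: draw $j$ with probability $\|A_{:,j}\|^2/\nF^2$, set $\xi=(\mu x_j-A_{:,j}^\top z)/\|A_{:,j}\|^2$,\\
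\qquad $\tilde z=z+\xi A_{:,j}$,\quad $z=\tilde z/\|\tilde z\|$,\quad $s=(s+\xi x_j)/\|\tilde z\|$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{local}
Let $x^k,z^k,s_k$ be the values in Algorithm 1 after $k$ steps, and let $\mu_k=1/s_k$.

\emph{(a)} The algorithm never breaks down, and $\mu_0\ge\mu_1\ge\cdots\ge\sigma$. Almost surely, $\lim\mu_k$ is a singular value of $A$.

\emph{(b)} Suppose that $\sigma$ is simple, $r\ge2$, and $\mu_0<\sigma'$. Put $t=1/\sigma$, $t'=1/\sigma'$, and $\omega=(s_0-t')/(t-t')\in(0,1]$. Then
\begin{equation}\label{rate}
\E\big[\sigma^{-2}-\mu_k^{-2}\big]\le\Big(1-\omega^3\,\frac{\sigma'(\sigma'-\sigma)}{2\nF^2}\Big)^k\big(\sigma^{-2}-\mu_0^{-2}\big),
\end{equation}
and $\sin^2\angle(x^k,v)+\sin^2\angle(z^k,u)\le2(t-s_k)/(t-t')$.
\end{theorem}

\begin{proof}
(a) Consider a row step; column steps are symmetric. By \eqref{upd}, $\tilde x^\top A^\dag z=s+\xi z_i$. Put $N=\|\tilde x\|$ and $D=\xi^2\|A_{i,:}\|^2$. Since $A_{i,:}x=\mu z_i-\xi\|A_{i,:}\|^2$, we have $N^2=1+2\mu\xi z_i-D$, that is,
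\[
\mu\,\tilde x^\top A^\dag z=\tfrac12(N^2+1+D).
\]
Hence $N>0$, and the new value $s_+$ satisfies $s_+/s=(N^2+1+D)/(2N)\ge\sqrt{1+D}$. Also $s_+\le\|A^\dag\|=1/\sigma$. With $w=[z;x]$, averaging $D$ over the coin and the index gives
\begin{equation}\label{ascent}
\E[s_+^2\mid x,z]\ge s^2+\|(sH-I)w\|^2/F.
\end{equation}
As $s_k$ is bounded, $\sum_k\|(s_kH-I)w^k\|^2$ has finite expectation. Since $\|w^k\|^2=2$, the limit of $\mu_k$ is almost surely an eigenvalue of $H$.

(b) Fix a state with $s\ge s_0>t'$. Let $x'$ and $z'$ be the components of $x$ and $z$ orthogonal to $v$ and $u$, and put $s'=x'^\top A^\dag z'$. Then
\[
s=t\,(v^\top x)(u^\top z)+s',\qquad |s'|\le t'\|x'\|\|z'\|.
\]
So $v^\top x$ and $u^\top z$ have the same nonzero sign. After changing the sign of $(u,v)$ if necessary, write them as $\cos\phi_1$ and $\cos\phi_2$ with $\phi_1,\phi_2\in[0,\pi/2)$. Put $\chi=\cos\phi_1\cos\phi_2$. Since $\sin\phi_1\sin\phi_2\le1-\chi$, we get $s\le t\chi+t'(1-\chi)$, and therefore
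\[
\chi\ge(s-t')/(t-t')\ge\omega.
\]
The bound on the angles follows from $\sin^2\phi_1+\sin^2\phi_2\le2-2\chi$.

The vector $w'=[z';x']$ is the orthogonal projection of $w$ onto the span of the eigenvectors of $H$ with eigenvalues $|\lambda|\ge\sigma'$. For these eigenvalues, $(s\lambda-1)^2\ge\sigma'^2(s-t')(s-1/\lambda)$. Hence
\begin{equation}\label{res}
\|(sH-I)w\|^2\ge\sigma'^2(s-t')\big[s(\sin^2\phi_1+\sin^2\phi_2)-2s'\big].
\end{equation}
We have
\[
(\sin\phi_1-\sin\phi_2)^2=(1+\cos(\phi_1+\phi_2))(1-\cos(\phi_1-\phi_2))\ge2\chi(1-\cos(\phi_1-\phi_2)),
\]
and $s\sin\phi_1\sin\phi_2-s'\ge0$. So the bracket in \eqref{res} is at least
\[
2\chi\big[s(1-\cos(\phi_1-\phi_2))+s\sin\phi_1\sin\phi_2-s'\big]=2\chi(s-s\chi-s')=2\chi^2(t-s).
\]
Now use $s-t'\ge\omega(t-t')$ and $2(t-s)\ge(t^2-s^2)/t$ to obtain
\[
\|(sH-I)w\|^2\ge\omega^3\sigma'(\sigma'-\sigma)(t^2-s^2).
\]
By (a), this holds at every step. Substituting it into \eqref{ascent} and taking expectations proves \eqref{rate}.
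\end{proof}

\begin{remark}
The bound can be restarted at any step, and $\omega$ then tends to $1$. The resulting rate is tight up to the factor $1+\sigma/\sigma'<2$; see Section 4. It depends on the gap and does not deteriorate as $\sigma\to0$. When $\sigma\ll\sigma'$, Algorithm 1 therefore converges much faster than the rate $\rho$ that it computes.
\end{remark}

\subsection{The random-gain algorithm for an arbitrary matrix}

Every singular triplet is a fixed point of Algorithm 1. To obtain a global result we freeze the gain at a random value, start from a random vector, and add momentum.

Let $a\ge0$ be any known lower bound for the norms of the nonzero rows and columns; $a=0$ is allowed. Write $\bar\theta=\max\{\theta,a\}$ for $\theta>0$, and set
\[
K=\frac{\nF^2}{\sigma\bar\sigma}\le\frac1{1-\rho},\qquad \ell=140+\ln\min\{m,n\},\qquad \Delta_0=10^{-7}.
\]
We have made no attempt to optimize the constants. Given $0<\theta\le\nF$ and $0<\Delta\le\Delta_0$, define
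\begin{equation}\label{par}
\alpha=\frac{\theta\bar\theta}{4F}\sqrt{\frac{\Delta}{\Delta_0}}\le\frac18,\qquad \gamma=\frac{\bar\theta}{\theta}\sqrt{\frac{\Delta_0}{\Delta}}\ge1.
\end{equation}
The step with momentum samples $i$ and sets
\begin{equation}\label{mom}
y^k=(1-\alpha)w^{k-1}+\alpha p^{k-1},\quad d=d_i(y^k,\mu),\quad w^k=y^k+d,\quad p^k=p^{k-1}+\gamma d.
\end{equation}

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 2:} Probe$(\theta,\Delta)$\\
\midrule
Define $\alpha,\gamma$ by \eqref{par} and set $T=\lceil20\ell/(\Delta_0\alpha)\rceil$\\
Draw $\mu$ uniformly from $[(1-\Delta)\theta,\theta]$\\
Sample $j_1,\ldots,j_T$ and draw independent standard normal $\xi_1,\ldots,\xi_T$\\
Set $w^0=0$ and $p^0=\sum_{k=1}^T\xi_kh_{j_k}/\|h_{j_k}\|$\\
\textbf{for} $k=1,\ldots,T$ \textbf{do} step \eqref{mom}\\
Return a vector among $y^1,\ldots,y^T$ with the least value of $R$\\
\bottomrule
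\end{tabular}
\end{center}

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 3:} Global search with accuracy $\epsilon$ and failure probability $\delta$\\
\midrule
Let $J\ge1$ be the least integer with $2^{-J}\Delta_0\le\epsilon$, and let $\theta_j=(1-\Delta_0)^j\nF$\\
\textbf{for} $j=0,1,2,\ldots$ \textbf{do}\\
\quad Set $\theta=\theta_j$\\
\quad \textbf{for} $l=1,\ldots,J$ \textbf{do}\\
\qquad Call Probe$(\theta,2^{1-l}\Delta_0)$ independently $\lceil\log_2(1/\delta)\rceil+J-l+1$ times\\
\qquad With $R_{\min}$ the least $R$ of these outputs, set $\theta=\max\{\theta_{j+1},\min\{\theta,R_{\min}\}\}$\\
Throughout, keep as the \emph{record} the output with the least $R$ so far\\
\bottomrule
\end{tabular}
\end{center}

By \eqref{id}, the $2\times2$ matrices $[w\ p]^\top H^\dag[w\ p]$ and $[w\ p]^\top[w\ p]$ can be updated along with $w$ and $p$, so $R(y^k)$ is known exactly. The storage is $O(m+n)$. As in \cite{LS}, one can store $p$ and a rescaled copy of $p-w$, so that \eqref{mom} touches only the support of $h_i$.

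\begin{theorem}\label{global}
Let $A\ne0$ be arbitrary and let $\epsilon,\delta\in(0,1)$. The record $y$ of Algorithm 3 always satisfies $R(y)\ge\sigma$. With probability at least $1-\delta$, it satisfies $(1-\epsilon)R(y)\le\sigma$ after
\[
O\big(K\,\epsilon^{-1/2}\,\ell\,\log(2/\delta)\big)
\]
steps and at all later times. The implied constant is absolute.
\end{theorem}

We show that a probe halves the relative error with probability at least $1/2$. If it fails, an energy of its iterates must be small (Lemma~\ref{energy}). On the other hand, $\ws^\top p^T$ is a polynomial in the gain, and it is unlikely to be small at a random gain (Lemma~\ref{jensen}).

In Lemmas~\ref{energy} and~\ref{probe} we assume
\begin{equation}\label{bracket}
(1-\Delta)\theta\le\sigma\le\theta.
\end{equation}
Put $\kappa=F/\sigma^2$, $\nu=F/\bar\sigma^2$, $\eta=\alpha\kappa/\gamma$, and $\beta=1+(\gamma-1)/(2\gamma)\in[1,3/2]$. From \eqref{par} and \eqref{bracket},
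\begin{equation}\label{cond}
\eta=\frac{\theta^2}{\sigma^2}\frac{\Delta}{4\Delta_0}\le\frac{\Delta}{2\Delta_0}\le\frac12,\qquad \alpha\gamma\nu=\frac{\bar\theta^2}{4\bar\sigma^2}\le\frac12.
\end{equation}
Write the gain as $\mu=\sigma(1+\eta\zeta)$. For the analysis we allow complex $\zeta$ and work in the complexification of $\cR$, where \eqref{id} still holds. On this space let
\[
C=\sigma H^\dag,\qquad Q=I-C,\qquad q(y)=y^*Qy.
\]
Then $\|C\|=1$, $0\preceq Q\preceq2I$, and $C\ws=\ws$. For real $y$ with $R(y)<\infty$ we have $q(y)/\|y\|^2=1-\sigma/R(y)$. Since $HH^\dag$ is an orthogonal projector, $\|H^\dag h_i\|\le1$. Also $\|H^\dag h_i\|\le\|h_i\|/\sigma$. Hence
\begin{equation}\label{lev}
\|H^\dag h_i\|\le\|h_i\|/\bar\sigma.
\end{equation}
For a state $(w,p)$, with $y=(1-\alpha)w+\alpha p$, define
\[
W=\tfrac12\|C(p-w)\|^2+\frac\beta\eta\,q(w),\qquad V=\|Cp\|^2+W,\qquad U=W+\frac{q(y)}{2\eta}.
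\]

\begin{lemma}\label{energy}
If $\zeta\in\mathbb C$ and $|\zeta|\le1/32$, then the value $V^+$ after one step \eqref{mom} from $(w,p)$ satisfies
\[
\E V^+\le\big(1+2\alpha\re\zeta+42\alpha|\zeta|^2\big)V-\tfrac12\alpha U.
\]
\end{lemma}

\begin{proof}
Let $g=p-y=(1-\alpha)(p-w)$, so that $p^+-w^+=g+(\gamma-1)d$. By \eqref{id}, $d=-P_i(Q-\eta\zeta C)y$. With \eqref{cond} and \eqref{lev} this gives
\[
C^2\E d=-\kappa^{-1}(Q-\eta\zeta C)y,\qquad \gamma^2\|Cd\|^2\le\frac{\gamma^2\nu}{\kappa}\|d\|^2\le\frac{\|d\|^2}{2\eta}.
\]
Put $X=\re g^*Qy$ and $S=(y+\beta g)^*Cy$. Expand the squares, using $\gamma p+\frac12(\gamma-1)g=\gamma(y+\beta g)$, $\gamma^2+\frac12(\gamma-1)^2\le\beta\gamma^2$, and $\gamma/\kappa=\alpha/\eta$. We obtain
\begin{multline}\label{e1}
\E\big[\|Cp^+\|^2+\tfrac12\|C(p^+-w^+)\|^2\big]\\
\le\|Cp\|^2+\tfrac12\|Cg\|^2-\frac{2\alpha}\eta\big(q(y)+\beta X\big)+2\alpha\re(\zeta S)+\frac{\beta}{2\eta}\E\|d\|^2.
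\end{multline}
By \eqref{id}, $d^*Qd=\|d\|^2$. Therefore
\[
q(w^+)=q(y)+\|d+P_iQy\|^2-\|P_iQy\|^2,\qquad d+P_iQy=\eta\zeta P_iCy.
\]
Moreover, $\frac12\|d\|^2\le\|P_iQy\|^2+\|\eta\zeta P_iCy\|^2$ and $\E\|P_iCy\|^2=\|y\|^2/\kappa$. Hence
\begin{equation}\label{e2}
\E\big[q(w^+)+\tfrac12\|d\|^2\big]\le q(y)+2\eta^2|\zeta|^2\|y\|^2/\kappa.
\end{equation}
Convexity gives $q(y)\le q(w)+2\re(y-w)^*Qy$, and $y-w=\alpha g/(1-\alpha)$. Thus
\begin{equation}\label{e3}
q(y)\le(1-\alpha)q(w)+\alpha q(y)+2\alpha X.
\end{equation}
Add $\beta/\eta$ times \eqref{e2} and \eqref{e3} to \eqref{e1}. The terms in $X$ and $\|d\|^2$ cancel. Since $2-\beta\ge1/2$ and $2\beta\eta/\kappa\le3\alpha$, we are left with
\begin{equation}\label{e4}
\E V^+\le V-\alpha U+2\alpha\re(\zeta S)+3\alpha|\zeta|^2\|y\|^2.
\end{equation}

Write $y=Cp+e$ with $e=Qy-Cg$. We have $\|Cg\|^2\le2W$ and $\|Qy\|^2\le2q(y)\le2(U-W)$. So $\|e\|\le2\sqrt U$ and $\|(\beta-1)Cg\|\le\sqrt U$. As $S=(Cp+(\beta-1)Cg)^*(Cp+e)$, it follows that
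\[
|S-V|\le3U+3\sqrt{UV},\qquad \|y\|^2\le2V+8U.
\]
Insert these bounds into \eqref{e4}. The inequalities $6|\zeta|\sqrt{UV}\le U/4+36|\zeta|^2V$ and $6|\zeta|+24|\zeta|^2\le1/4$ finish the proof.
\end{proof}

The next lemma is a standard type of consequence of the Poisson--Jensen formula \cite[Theorem 1.1]{Ha}. We prove it with an explicit constant. Here $\ln^\pm x=\max\{\pm\ln x,0\}$.

\begin{lemma}\label{jensen}
Let $\psi$ be entire with $\psi(0)=1$, and let $\mathcal I\ni0$ be a real interval of length $\tau/2>0$. The mean of $\ln^-|\psi|$ over $\mathcal I$ is at most $16$ times the mean of $\ln^+|\psi|$ over the circle $|\zeta|=\tau$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. Let $M^\pm$ be the means of $\ln^\pm|\psi|$ over the unit circle, and let $c_j$ be the zeros of $\psi$ in the open unit disc, with multiplicity. Jensen's formula reads $M^+=M^-+\sum_j\ln(1/|c_j|)$. At $x\in\mathcal I$ the Poisson kernel is at most $3$, so the Poisson--Jensen formula gives $\ln^-|\psi(x)|\le3M^-+\sum_j\Gamma(x,c_j)$, where
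\[
\Gamma(x,c)=\ln\Big|\frac{1-\bar cx}{x-c}\Big|=\frac12\ln\Big(1+\frac{(1-x^2)(1-|c|^2)}{|x-c|^2}\Big).
\]
If $|c|\ge3/4$, then $\Gamma(x,c)\le8(1-|c|^2)\le16\ln(1/|c|)$ on $\mathcal I$. If $|c|<3/4$, then the mean of $\Gamma(\cdot,c)$ over $\mathcal I$ is at most $\ln(11/8)+1+\ln4<16\ln(1/|c|)$. Summing over the zeros proves the claim.
\end{proof}

\begin{lemma}\label{probe}
Under \eqref{bracket}, the output $y$ of \emph{Probe}$(\theta,\Delta)$ satisfies $(1-\Delta/2)R(y)\le\sigma$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
By \eqref{bracket} and \eqref{cond}, $\zeta$ is uniform on a real interval $\mathcal I\ni0$ of length $4\Delta_0\sigma/\theta$. Put $\tau=2|\mathcal I|\le8\Delta_0$ and $L=\alpha T\ge20\ell/\Delta_0$. Let $V_k$ be the value of $V$ at $(w^k,p^k)$. Let $\mathcal B$ be the event that $q(y^k)\ge\frac\Delta2\|y^k\|^2$ for all $1\le k\le T$. The conclusion holds outside $\mathcal B$. We establish four estimates, each of which fails with probability at most $1/8$.

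First, if $q(y)\ge\frac\Delta2\|y\|^2$, then \eqref{cond} gives $U\ge W+\frac{\Delta_0}2\|y\|^2$. Since $V\le5W+2\|y\|^2$, this implies $U\ge\Delta_0V/5$. The vector $y^k$ is determined before the $k$th index is sampled. So we can apply Lemma~\ref{energy} successively on the decreasing events that $y^1,\ldots,y^k$ all satisfy this inequality. Also
\[
\E V_0=\tfrac32\E\|Cp^0\|^2=\tfrac32T\|CH\|_{\rm F}^2/F=3rT/\kappa.
\]
By Markov's inequality conditional on $\zeta$, with probability at least $7/8$,
\begin{equation}\label{upper}
V_T\mathbf 1_{\mathcal B}\le\frac{24rT}\kappa\exp\big(L(2\zeta+11\tau^2-\Delta_0/10)\big).
\end{equation}

Second, run \eqref{mom} with the same $T$ indices from $w^0=0$, $p^0=\ws$, and let $\varphi(\zeta)$ be the resulting value of $\ws^\top p^T$. This is a polynomial in $\zeta$. At $\zeta=0$ all $y^k$ are multiples of $\ws$ and every $d$ vanishes, so $\varphi(0)=1$ for every choice of indices. Put $\psi(\zeta)=e^{-L\zeta}\varphi(\zeta)$. We have $|\ws^\top p|^2\le V$, and this start has $V=3/2$. So Lemma~\ref{energy} gives $\E|\psi(\zeta)|^2\le\frac32e^{42L\tau^2}$ for each complex $\zeta$ with $|\zeta|=\tau$. By concavity,
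\[
\E\ln^+|\psi(\zeta)|\le\tfrac12\ln\big(1+\E|\psi(\zeta)|^2\big)\le\tfrac12+21L\tau^2
\]
on this circle. The gain is independent of the indices. Thus Lemma~\ref{jensen} and Markov's inequality show that, with probability at least $7/8$, the random $\zeta\in\mathcal I$ satisfies
\begin{equation}\label{poly}
\varphi(\zeta)^2\ge\exp\big(2L\zeta-128-5376L\tau^2\big).
\end{equation}

Third, condition on the gain and on the indices used in \eqref{mom}. By linearity, $\ws^\top p^T=f^\top p^0$ for a fixed $f\in\cR$ with $f^\top\ws=\varphi(\zeta)$. In particular, $\|Hf\|\ge\sigma|\varphi(\zeta)|$. The variables $Y_k=(f^\top h_{j_k})^2/\|h_{j_k}\|^2$ are independent with mean $\|Hf\|^2/F$. Since $f^\top h_j=(Hf)^\top H^\dag h_j$, \eqref{lev} gives $0\le Y_k\le\nu\,\E Y_k$. By \eqref{cond}, $T\ge32\nu$. So Chebyshev's inequality gives, with probability at least $1-4\nu/T\ge7/8$,
\[
\sum_kY_k\ge\frac{T\|Hf\|^2}{2F}\ge\frac{T\varphi(\zeta)^2}{2\kappa}.
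\]

Fourth, given also $j_1,\ldots,j_T$, the variable $f^\top p^0$ is centered normal with variance $\sum_kY_k$. With probability at least $7/8$, its square is at least $\frac1{64}\sum_kY_k$.

With probability at least $1/2$, all four estimates hold. The last two give $V_T\ge T\varphi(\zeta)^2/(128\kappa)$. If $\mathcal B$ also occurred, then \eqref{upper} and \eqref{poly} would imply
\[
L\big(\Delta_0/10-5387\tau^2\big)\le128+\ln(3072r)<\ell.
\]
But $5387\tau^2\le5387\cdot64\Delta_0^2<\Delta_0/20$, so the left side is at least $\ell$. This contradiction shows that $\mathcal B$ has probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
All outputs lie in $\cR$, so $R(y)\ge\sigma$. Let $j_\star$ satisfy $\theta_{j_\star+1}<\sigma\le\theta_{j_\star}$. In round $j_\star$, condition \eqref{bracket} holds at level $l=1$. Suppose it holds at level $l$. By Lemma~\ref{probe}, except with probability $\delta2^{-(J-l+1)}$, some output satisfies $(1-2^{-l}\Delta_0)R(y)\le\sigma$. The updated $\theta$ then satisfies \eqref{bracket} for the next level. These failure probabilities sum to less than $\delta$. Success at level $J$ gives the required record, and $R$ of the record never increases.

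In a round $j\le j_\star$ we always have $\theta\ge\theta_j/2$ and $\bar\theta\ge\bar\sigma/2$. A probe at level $l$ therefore takes $2T=O(2^{l/2}\ell F/(\theta_j\bar\sigma))$ steps. The bound follows from
\[
\sum_{l=1}^J2^{l/2}\big(\lceil\log_2(1/\delta)\rceil+J-l+1\big)=O\big(\epsilon^{-1/2}\log(2/\delta)\big),\qquad
\sum_{j\le j_\star}\frac1{\theta_j}\le\frac1{\Delta_0\sigma}.\qedhere
\]
\end{proof}

\begin{remark}
If $\sigma$ is simple and $r\ge2$, a record $[z;x]$ with accuracy $\epsilon=(1-\sigma/\sigma')/2$ is a start for Theorem~\ref{local}(b) with $\omega\ge1/2$. Indeed, normalizing $x$ and $z$ separately cannot increase $R$.
\end{remark}

\subsection{The refined algorithm for the case of a known gap}

Let $\sigma$ be simple and $r\ge2$, and suppose we know a number $G$ with $0<G\le1-\sigma/\sigma'$. A \emph{refinement} of a unit vector $y^0\in\cR$ with $R(y^0)\le\nF$ makes $k=\lceil200/\alpha\rceil$ steps \eqref{mom} with
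\[
\mu=\theta=R(y^0),\qquad \Delta=\Delta_0G,\qquad w^0=p^0=y^0,
\]
and outputs $w^k$. We alternate the steps of Algorithm 3, run with accuracy $\Delta_0G$, with the steps of repeated refinements of the normalized record. Outputs of both kinds compete for the record.

\begin{theorem}\label{gap}
Let $\epsilon,\delta\in(0,1)$. With probability at least $1-2\delta$, after
\[
O\big(K\,G^{-1/2}\,(\ell\log(2/\delta)+\log(1/\epsilon))\big)
\]
steps the record $y$ satisfies $(1-\epsilon)R(y)\le\sigma$ and $\sin^2\angle(y,\ws)\le\epsilon/G$.
\end{theorem}

\begin{proof}
Write $y_\perp$ for the component of $y$ orthogonal to $\ws$. Then $q(y)\ge G\|y_\perp\|^2$, so the second conclusion follows from the first. Every refinement takes $O(KG^{-1/2})$ steps, because $\theta\ge\sigma$. We show that if $\varepsilon=q(y^0)\le\Delta_0G$, then a refinement halves the relative error $1-\sigma/R$ with probability at least $1/2$. The expected error of the record then shrinks by the factor $3/4$ per refinement, and the result follows from Theorem~\ref{global} and Markov's inequality.

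Condition \eqref{bracket} holds, $\eta\le G/2$, and $\zeta=\varepsilon\theta/(\sigma\eta)\in[0,4\Delta_0]$. Put $V'=V-(\ws^\top p)^2=\|Cp_\perp\|^2+W$. Then
\[
V'\le5W+2\|y_\perp\|^2\le5U,\qquad V_0'\le\varepsilon/G+3\varepsilon/(2\eta)\le2\zeta.
\]
By Lemma~\ref{energy}, $\E V\le1.001$ throughout the run. One step has $\E\,\ws^\top d=\eta\zeta\,\ws^\top y/\kappa$, and $|\ws^\top(p-y)|\le\sqrt{2W}$. Hence
\[
\E(\ws^\top p^+)^2\ge(\ws^\top p+\alpha\zeta\,\ws^\top y)^2\ge(1+2\alpha\zeta)(\ws^\top p)^2-2\alpha\zeta\sqrt{2VW}.
\]
Subtract this from the bound in Lemma~\ref{energy}, and use $2\zeta\sqrt{2VW}\le U/4+8\zeta^2V$. The result is
\[
\E V'^+\le(1-\alpha/25)V'+50\alpha\zeta^2V.
\]
Thus $\E V_k'\le2e^{-8}\zeta+1252\zeta^2\le\zeta/500$, and $\E q(w^k)\le\eta\,\E V_k'\le\varepsilon/250$.

Choose the sign of $\ws$ so that $\ws^\top y^0\ge\sqrt{1-\Delta_0}$. Since $\zeta\ge0$, induction shows that the means of $\ws^\top w$ and $\ws^\top p$ never fall below this value. From $|\ws^\top w|\le\sqrt V+\sqrt{2V'}$ we get $\E(\ws^\top w^k)^2\le1.002$. By the inequalities of Chebyshev and Markov, each of the events $\|w^k\|<1/2$ and $q(w^k)>\varepsilon/8$ has probability at most $1/4$. Outside these events, $q(w^k)/\|w^k\|^2\le\varepsilon/2$.
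\end{proof}

\section{Examples}

The following examples are analytic; we report no numerical experiments.

\emph{The rate of Algorithm 1.} Let $A=\operatorname{diag}(\sigma,\sigma',\ldots,\sigma')$. Near $x=z=(1,0,\ldots,0)^\top$, let $e$ collect all entries of $x$ and $z$ except the first ones. Then $\sigma^{-2}-\mu^{-2}$ lies between two positive multiples of $\|e\|^2$. Up to $O(\|e\|^3)$, a step with index $1$ leaves $e$ unchanged. A row step with index $i>1$ replaces $x_i$ by $(\sigma/\sigma')z_i$, and a column step does the reverse. Therefore
\[
\E\|e^+\|^2=\Big(1-\frac{\sigma'^2-\sigma^2}{2\nF^2}\Big)\|e\|^2+O(\|e\|^4).
\]
Fix $k$ and let the start tend to the solution. We see that no bound of the form \eqref{rate}, even with a constant prefactor, can have a smaller contraction factor than this one. Since $\sigma'^2-\sigma^2=(1+\sigma/\sigma')\,\sigma'(\sigma'-\sigma)$, the rate in \eqref{rate} with $\omega\to1$ is tight up to the factor $1+\sigma/\sigma'$.

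\emph{The factor $K$.} For $M\ge7$ let
\[
A_\pm=\begin{bmatrix}M&0&0\\0&3&4\\0&4&\pm3\end{bmatrix}.
\]
These matrices have the same row and column norms, and $K=\Theta(M^2)$ for both. Yet $\sigma=1$ for $A_+$ and $\sigma=5$ for $A_-$. A sample meets the lower block with probability $50/(M^2+50)$. Consider any method that sees entries only through such samples. To find $\sigma$ within a factor of $2$, with probability $2/3$ on both inputs, it needs at least $(M^2+50)/150$ steps. So the linear dependence on $K$ in Theorem~\ref{global} cannot be improved in this model.

\emph{Equilibrated matrices.} Let $A$ be $n\times n$ with all rows and columns of norm $a$. Then $K\le na/\sigma$. For fixed $\delta$, Theorem~\ref{global} reads as many rows and columns as $O((a/\sigma)\epsilon^{-1/2}\ell)$ matrix-vector products would. For nonsingular $A$, the gap-free Lanczos bound \cite{KW} has $\|A\|/\sigma$ in place of $a/\sigma$. The ratio $\|A\|/a$ lies between $1$ and $\sqrt n$.

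\section{Concluding remarks}

With feedback, RDK becomes a descent method for a quadratic form in $A^\dag$ whose value is available at no extra cost. This gives guaranteed upper bounds for the smallest nonzero singular value, a parameter-free linearly convergent iteration, and global bounds of Lanczos type for matrices of any rank.

The constants in Theorems~\ref{global} and~\ref{gap} are far too large for practical use, and we do not claim that the factors $\epsilon^{-1/2}$ and $\ell$ are optimal. Algorithm 3 gives no lower bound for $\sigma$, so stopping it with a guarantee requires one as input. We have not analyzed rounding errors, which move the iterates out of $\cR$. It remains open whether Algorithm 1 alone, from a random start, gets below $\sigma'$ in a number of steps within logarithmic factors of $\nF^2/(\sigma^2(1-\sigma/\sigma'))$.

\end{document}
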